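# Multiproduct Pricing with a Partial Price Ladder

Claude

*Autonomous unpublished manuscript*

Rusmevichientong, Van Roy, and Glynn (2006) price a product portfolio from records of consumers' budgets and ranked lists. To make the problem manageable, they fix a price ladder, that is, a complete ordering of the prices. A firm with several product lines knows only a partial order $P$. It can try each of the $e(P)$ ladders compatible with $P$, at the cost of one minimum cut per ladder. We ask which partial orders admit a substantially better method.

Essentially none do. Under the Strong Exponential Time Hypothesis, the factor $e(P)$ cannot be reduced to $e(P)^{1-\epsilon}$ on any constructible, regularly growing family of orders with superpolynomially many ladders. This holds even if each consumer lists at most three products. Up to factors polynomial in the data, the complexity is thus $(n!)^{1-o(1)}$ for $n$ unordered products and $w^{(1-o(1))n}$ for a fixed number $w$ of equally long product lines. For linear programming formulations, we prove the same lower bound unconditionally.

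Finally, we determine which hereditary classes of orders admit polynomial-time algorithms and which admit approximation schemes.

*Subject classifications:* pricing: multiproduct pricing, price ladders; analysis of algorithms: computational complexity; programming: extended formulations.

## 1. Introduction

An automobile manufacturer knows that a premium trim should cost at least as much as the base trim of the same model. It may have no view on whether a premium sedan should cost more than a base minivan. Its pricing rules rank some pairs of products and leave the others open.

Rusmevichientong, Van Roy, and Glynn (2006), henceforth RVG, studied the two extremes. With no rules, their pricing problem is strongly NP-hard. With a complete ladder, revenue is supermodular. In §3.2 of their paper they point out that separate product lines fall between these cases, and they suggest trying several orderings.

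One would expect to do much better than trying them all. Orderings can often be searched by dynamic programming over the set of items already placed. For $n$ unordered products, this would replace $n!$ ladders by $2^n$ states. For two product lines, it would replace roughly $2^n$ ladders by $O(n^2)$ states. We show that no such saving is available for exact pricing, whatever the shape of the order.

### 1.1. Problem Formulation

Let $A$ be a set of $n\ge2$ products, let $P=(A,\preceq)$ be a partial order, and write $[k]=\{1,\dots,k\}$. A price vector $p\in\mathbb R_+^A$ is *feasible* if $i\preceq j$ implies $p_i\le p_j$.

We use the RANK PRICING Model of RVG. A consumer profile $\omega=(b,Z)$ consists of a positive integer budget $b$ and an ordered list $Z$ of distinct products. The consumer buys the first product in $Z$ whose price is at most $b$. We denote her payment by $R(p,\omega)$, which is zero if she buys nothing. Competitors' products can be removed from the lists (RVG, Example 1.1), so we omit them.

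**PARTIAL LADDER PRICING**

*Instance:* A partial order $P$, and profiles $\omega_1,\dots,\omega_M$ with budgets at most $B$.

*Problem:* Find a feasible $p$ that maximizes $\sum_{j=1}^M R(p,\omega_j)$.

In lower bounds, the *size* of an instance is $S=n+M+B$, so budgets are counted in unary.

A *ladder* of $P$ is a linear extension, that is, a bijection $\pi:A\to[n]$ such that $i\preceq j$ implies $\pi_i\le\pi_j$. Let $e(P)$ be the number of ladders. For $U\subseteq A$, let $e(U)$ be the number of ladders of the order induced on $U$. Table 1 gives examples.

**Table 1.** Some partial orders and their ladders.

| Pricing rules | $e(P)$ |
|---|---|
| One complete ladder | $1$ |
| One ladder and $k$ unrestricted products | $n!/(n-k)!$ |
| $w$ equally long product lines, each with a ladder | $n!/((n/w)!)^w$ |
| None | $n!$ |

Adding one product to $U$ multiplies $e(U)$ by a factor between $1$ and $n$, because every ladder of $U$ has at least one and at most $n$ admissible insertion points.

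A *lower set* is a set that contains every product below any of its members. Let $I(P)$ be the number of lower sets, which equals the number of antichains. The *width* of $P$ is the size of its largest antichain.

### 1.2. Literature Review

RVG proved strong NP-hardness without a ladder and left the complexity with one ladder open. Once prices are confined to the observed budgets, a polynomial algorithm for one ladder follows from their supermodularity lemma and submodular minimization over a lattice family (Grötschel et al. 1988). We therefore regard our upper bound as the easy half of the answer. Its proof uses the selection technique of Rhys (1970) and Picard (1976).

Aggarwal et al. (2004) allow product-specific budgets and give an approximation scheme under a single ladder. Briest and Krysta (2007) prove hardness results in that richer model. Calvete et al. (2019) and Domínguez et al. (2021) develop integer programming formulations of rank pricing without a ladder.

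The closest work on partial orders is by Chawla et al. (2022). Their buyers have quasi-linear utilities, and the order constrains values. They obtain an approximation scheme for bounded width, and they show that their problem is strongly NP-hard already for a total order. We know of no earlier result that determines the exponent of exact rank pricing, or its dependence on a prescribed order.

Outside pricing, Kim and Gonçalves (2013) prove a conditional $2^{\Omega(n\log n)}$ lower bound for a problem on permutations, with an unspecified constant in the exponent. Our division of Boolean variables into a few large groups follows Pătraşcu and Williams (2010).

For linear programs, we use the rectangle method of Yannakakis (1991) and a form of the unique-disjointness inequalities of Fiorini et al. (2015). Kaibel and Weltge (2015) and Gajarský et al. (2018) give related bounds, but using them here would lose a constant factor in the exponent. We instead count rectangles by a sunflower argument in the manner of Razborov (1985). Our claim of novelty concerns the reduction to pricing rather than this counting step.

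### 1.3. Contributions and Organization

Section 2 solves the problem with $e(P)$ minimum cuts.

Section 3 contains the main results. Theorem 3.1 shows that the ladders of an arbitrary order can represent almost $\log_2e(P)$ independent bits, and that comparatively few consumers can make revenue follow a prescribed objective on those bits. The construction cannot add products or alter the order, so all of the encoding is done by consumers. Theorem 3.2 deduces the lower bound on running time, and Theorem 3.3 the lower bound on linear programs.

Section 4 shows that approximation escapes these bounds and classifies hereditary classes of orders. In particular, two product lines already make the problem strongly NP-hard. Section 5 concludes.

## 2. An Exact Algorithm

**THEOREM 2.1.** *An instance with $K$ distinct budgets can be solved by $e(P)$ minimum-cut computations, each on a network of size $O(n^2K^2)$.*

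**PROOF.** Let $V=\{v_1<\dots<v_K\}$ contain the budgets, and put $v_0=0$. Round each price up to $V$, and lower any price above $v_K$ to $v_K$. This preserves feasibility. Rounding up changes no choice, and a consumer who switches because a price was lowered pays her entire budget. Hence it suffices to consider prices in $V\cup\{0\}$.

Every feasible vector is nondecreasing along some ladder, and the ladders can be listed by backtracking in $O(n^3)$ time each. Fix one, and number the products so that $p_1\le\dots\le p_n$. Put $x_{it}=\mathbf 1(p_i\ge v_t)$ and $x_{i,K+1}=0$. Then $p_i=\sum_t(v_t-v_{t-1})x_{it}$, and the constraints are $x_{i,t+1}\le x_{it}\le x_{i+1,t}$.

A listed product that is preceded by one of smaller index is never bought. We may thus assume that each list satisfies $z_1>\dots>z_\ell$. If $b=v_u$, then
$$R(p,\omega)=\sum_{k=1}^{\ell}p_{z_k}\left(x_{z_{k-1},u+1}-x_{z_k,u+1}\right),$$
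where $x_{z_0,u+1}$ is read as $1$. The subtracted terms are linear, because
$$p_ix_{i,u+1}=v_ux_{i,u+1}+\sum_{t>u}(v_t-v_{t-1})x_{it}.$$

Total revenue is therefore a linear function plus a nonnegative combination of products $x_{is}x_{jt}$. Replace each such product by a new binary variable that is at most each of its factors. We now maximize a linear function, and each constraint says that one variable is at most another. This is a maximum-weight closure problem. Its linear relaxation is integral, and it reduces to one minimum cut (Picard 1976). $\square$

## 3. Computational Complexity

Let $\Omega_B$ be the set of profiles with budget in $[B]$ and at most three listed products. For nonnegative weights $\lambda$ on $\Omega_B$, write
$$R_\lambda(p)=\sum_{\omega\in\Omega_B}\lambda(\omega)R(p,\omega).$$

### 3.1. Revenue as a Function of the Ladder

We set aside a few products at the bottom of the order. At an optimum, their prices will report the values of chosen linear functions of the ladder formed by the other products.

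Fix $m\ge1$, and name the first $m+1$ products of some ladder $0,1,\dots,m$. Let $F$ be the set of remaining products, and suppose that $f=|F|\ge1$. Let $H$ be a positive integer. For each $c\in[m]$, we are given a function $\psi_c:\{0,\dots,H\}\to\{-3,\dots,3\}$ and a linear form
$$h_c(\pi)=\sum_{i\in F}a_{ci}\pi_i,$$
whose coefficients are nonnegative integers with $f\sum_ia_{ci}\le H$.

Put $T=(m+1)(H+1)$ and $B=T+f$. For a ladder $\pi$ of $F$, define the feasible vector $p(\pi)$ by
$$p_0=1,\qquad p_c=c(H+1)+h_c(\pi)\quad(c\in[m]),\qquad p_i=T+\pi_i\quad(i\in F).$$

**LEMMA 3.1.** *In time $(nH)^{O(1)}$, one can compute nonnegative weights $\lambda$ on $\Omega_B$ and a number $L$ such that*
$$R_\lambda(p(\pi))=L+\sum_{c=1}^m\psi_c(h_c(\pi))$$
*for every ladder $\pi$ of $F$, and such that some $p(\pi)$ maximizes $R_\lambda$ over all feasible vectors.*

*In the same time, one can construct an unweighted instance of size $(nH)^{O(1)}$, with profiles in $\Omega_B$, from whose optimal revenue $\max_\pi\sum_c\psi_c(h_c(\pi))$ can be read off.*

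**PROOF.** Define the price ranges
$$V_0=\{1\},\qquad V_c=c(H+1)+\{0,\dots,H\},\qquad V_i=T+[f]\quad(i\in F).$$
Let $X$ be their Cartesian product. Let $X^\circ\subseteq X$ consist of the vectors in which the products of $F$ have distinct prices. On $X$, write $y_c=p_c-c(H+1)$ and $\pi_i=p_i-T$. A point of $X^\circ$ is feasible exactly when $\pi$ is a ladder of $F$.

Our target is
$$\Phi(p)=\sum_{c=1}^m\left[\psi_c(y_c)-6\,(y_c-h_c(\pi))^2\right].$$
Since $|\psi_c|\le3$, the choice $y_c=h_c(\pi)$ maximizes $\Phi$ for each fixed $\pi$.

Call a function *separable* if it is a sum of functions of one price each. Everything below is built from $(nH)^{O(1)}$ explicit terms of magnitude $(nH)^{O(1)}$. This gives the time bound and bounds all weights by $(nH)^{O(1)}$.

*Step 1: Producing the target.* Let $\rho_b(Z)$ be the payment of the profile $(b,Z)$, regarded as a function on $X$. Sums over $b$ run from $T$ to $B-1$. For distinct $i,j\in F$, put $\mu=\min(p_i,p_j)$ and $\nu=\max(p_i,p_j)$. The choice rule gives
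$$\begin{aligned}
\rho_b(i,j)+\rho_b(j,i)-\rho_b(i)-\rho_b(j)&=\mu\,\mathbf 1(\mu\le b<\nu), &&(3.1)\\
\rho_b(i,j,0)-\rho_b(i,j)&=\mathbf 1(b<\mu), &&(3.2)\\
\rho_b(i,c)-\rho_b(i)&=p_c\,\mathbf 1(b<p_i). &&(3.3)
\end{aligned}$$

Summing (3.1) over $b$ gives $\mu(\nu-\mu)$. Summing (3.2) with coefficients $2b+1$ gives $\mu^2-T^2$. These add up to $p_ip_j-T^2$. Summing (3.3) gives $p_c(p_i-T)$.

Apart from a separable function, $\Phi$ is a linear combination of the terms $p_ip_j$ and $p_cp_i$. It is therefore a separable function plus a linear combination of the functions $\rho_b(i,j)$, $\rho_b(i,j,0)$, and $\rho_b(i,c)$.

Some coefficients may be negative, so we add one large constant to the coefficient of every function of these three kinds. On $X^\circ$, the sums $\sum_{i\ne j}\rho_b(i,j)$ and $\sum_{i\ne j}\rho_b(i,j,0)$ are constant, because they are symmetric in the prices of $F$. Also, on $X^\circ$,
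$$\sum_{i\in F}\rho_b(i,c)=\sum_{i\in F}\rho_b(i)+(B-b)p_c,$$
which is separable. We obtain nonnegative weights with revenue $R_1$, and a separable function $G_1$, such that
$$R_1+G_1=\Phi\quad\text{on }X^\circ.$$

*Step 2: Forcing distinct prices.* Let $\kappa(u,v)=\min(u,v)/\max(u,v)$. Summing (3.1) with coefficients $1/(b(b+1))$ gives $1-\kappa(p_i,p_j)$. Give weight $2/(b(b+1))$ to each profile $(b,(i,j))$ with distinct $i,j\in F$ and $T\le b<B$. On $X$, the resulting revenue $R_2$ is a separable function minus $\sum_{i,j\in F}\kappa(p_i,p_j)$.

For $u\in T+[f]$, put $\xi_u=|\{i\in F:p_i=u\}|-1$, and let
$$\Delta(p)=\sum_{u,v}\xi_u\xi_v\,\kappa(u,v).$$
Expanding the product shows that $\Delta$ differs from $\sum_{i,j}\kappa(p_i,p_j)$ by a separable function. Thus $R_2+G_2=-\Delta$ on $X$ for some separable $G_2$.

Since $\kappa(u,v)=\sum_{t=1}^{\min(u,v)}(2t-1)/(uv)$, we have
$$\Delta(p)=\sum_{t=1}^{B}(2t-1)\Bigl(\sum_{u\ge t}\frac{\xi_u}{u}\Bigr)^2.$$
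This vanishes on $X^\circ$. At any other point of $X$, let $t$ be the largest index with $\xi_t\ne0$. The corresponding term shows that $\Delta\ge(2t-1)/t^2\ge1/B$.

Let $U_1\ge1$ bound $|R_1+G_1|$ on $X$, and put
$$\Theta=R_1+G_1+3BU_1(R_2+G_2).$$
Then $\Theta=\Phi\ge-U_1$ on $X^\circ$, whereas $\Theta\le-2U_1$ on $X\setminus X^\circ$.

*Step 3: Forcing the price ranges.* Write $G_1+3BU_1G_2=\sum_{i\in A}g_i(p_i)$. Choose $U\ge1$ to bound every $|g_i|$ on $V_i$, and also to bound the revenue $R_1+3BU_1R_2$ at every price vector. Put $W=4nBU$.

For each $i\in A$, add profiles with the list $(i)$ and budgets in $V_i$. Choose their weights so that, for each $v\in V_i$, those with budget at least $v$ have total weight $(W+g_i(v))/v$. This quantity is positive and nonincreasing in $v$ because $W\ge2BU$, so the weights are nonnegative.

These profiles pay $W+g_i(p_i)$ in total when $p_i\in V_i$. At any other integer price they pay at most
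$$(W+U)(1-1/B)\le W+U-4nU.$$

Let $\lambda$ consist of these weights together with those of $R_1+3BU_1R_2$, and put $L=nW$. On $X$ we have $R_\lambda=L+\Theta$ and $R_\lambda\ge L-nU$. At an integer vector outside $X$,
$$R_\lambda\le U+n(W+U)-4nU<L-nU.$$

Rounding prices up to integers preserves feasibility and all choices, so there is an integer maximizer. Because $X^\circ$ contains a feasible point, this maximizer lies in $X$, and by Step 2 it lies in $X^\circ$. There $R_\lambda=L+\Phi$, and we may take $y_c=h_c(\pi)$. This proves the first assertion.

*Step 4: Removing the weights.* Put $\Lambda=2B|\Omega_B|$, and take $\lceil\Lambda\lambda(\omega)\rceil$ consumers of each profile $\omega$. At every $p$, their revenue lies between $\Lambda R_\lambda(p)$ and $\Lambda(R_\lambda(p)+1/2)$. The integer $\max_\pi\sum_c\psi_c(h_c(\pi))$ is recovered by dividing the optimal revenue by $\Lambda$, subtracting $L$, and rounding down. $\square$

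### 3.2. An Embedding Theorem

Call a function $\Psi:[Q]^k\to\mathbb Z$ *$r$-local* if it is given as
$$\Psi(x)=\sum_{J\subseteq[k],\ |J|=r}\Psi_J\bigl((x_j)_{j\in J}\bigr),$$
where each $\Psi_J$ is a table with entries in $\{-3,\dots,3\}$. The next theorem realizes any such function as revenue. Its domain may have nearly $e(P)$ points, while the size of the instance is only a small power of $e(P)$.

**THEOREM 3.1.** *There is an absolute constant $\gamma\ge1$ with the following property. For all integers $k\ge r\ge2$ and all $\eta\in(0,1)$, there is a $d$ such that the statements below hold for every order $P$ and integer $Q\ge2$ satisfying*
$$n^dQ^k\le e(P)^{1-\eta}.$$

*(a) There are $B\le e(P)^{\gamma r/k}$ and feasible vectors $p^x\in[B]^A$, indexed by $x\in[Q]^k$, such that every $r$-local $\Psi$ admits weights $\lambda\ge0$ on $\Omega_B$ and a number $L$ with*
$$R_\lambda(p^x)=L+\Psi(x)\ \text{ for all }x,\qquad\max_{p\text{ feasible}}R_\lambda(p)=L+\max_x\Psi(x).$$

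*(b) Computing $\max\Psi$ reduces to one instance on $P$ with lists of length at most three. The size of the instance and the time of the reduction are $O(e(P)^{\gamma r/k})$.*

We need two facts about partial orders, both proved in Appendix A. The first says that lower sets are scarce compared with ladders. The second cuts an order in two while retaining many of its ladders.

**LEMMA 3.2.** *For every $\eta>0$, there is a $d_0$ such that $I(P)\le n^{d_0}e(P)^\eta$ for all $P$.*

**LEMMA 3.3.** *Let $U\subseteq A$ and $e(U)\ge Q\ge2$. In time polynomial in $n$ and $I(P)$, one can find a lower set $D$ of $U$ such that*
$$e(D)\ge Q\qquad\text{and}\qquad e(U\setminus D)\ge\frac{e(U)}{nQI(P)}.$$

**PROOF OF THEOREM 3.1.** Put $I=I(P)$ and $m=\binom kr$. Obtain $d_0$ from Lemma 3.2 with $\eta/k$ in place of $\eta$, and let $d=k(d_0+1)+m+1$. The hypothesis gives
$$n^{m+1}(nQI)^k\le e(P).\tag{3.4}$$
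Since $e(P)\le n^n$, we have $n>m+1$. Remove the first $m+1$ products of some ladder. The remaining set $F$ satisfies $e(F)\ge(nQI)^k$.

Applying Lemma 3.3 successively $k-1$ times partitions $F$ into blocks $F_1,\dots,F_k$, each with at least $Q$ ladders. Any concatenation of ladders of these blocks, in this order, is a ladder of $F$. List $Q$ ladders of each block. For $x\in[Q]^k$, let $\pi^x$ be the concatenation that uses ladder number $x_j$ in block $j$.

For each block we construct a form
$$\varphi_j(\pi)=\sum_{i\in F_j}a_i\pi_i,\qquad a_i\in\{0,\dots,Q^2-1\},$$
that takes distinct values on the $Q$ listed ladders. Choose the coefficients one at a time, maintaining the property that two ladders have different partial sums whenever they differ in a coordinate already treated. A pair that agrees in the new coordinate keeps its previous difference. A pair that differs there excludes at most one value of the new coefficient. There are fewer than $Q^2$ pairs, so a choice is always available.

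Put $G=n^2Q^2$. Then $0\le\varphi_j(\pi)\le f\sum_{i\in F_j}a_i<G$ for every ladder $\pi$ of $F$. Define $\delta_j:\{0,\dots,G-1\}\to[Q]$ by $\delta_j(\varphi_j(\pi^x))=x_j$, and let it equal $1$ at all other arguments.

We apply Lemma 3.1 with $H=G^r$ and one index $c$ for each set $J=\{j_1<\dots<j_r\}$. The data are
$$h_J=\sum_{t=1}^rG^{t-1}\varphi_{j_t},\qquad\psi_J(y)=\Psi_J\bigl(\delta_{j_1}(y^{(1)}),\dots,\delta_{j_r}(y^{(r)})\bigr),$$
where $y^{(t)}$ is the coefficient of $G^{t-1}$ in the base-$G$ expansion of $y$. For every ladder $\pi$ of $F$, whether or not it respects the blocks,
$$\sum_J\psi_J(h_J(\pi))=\Psi\bigl(\delta_1(\varphi_1(\pi)),\dots,\delta_k(\varphi_k(\pi))\bigr).$$
The right side is always a value of $\Psi$, and it equals $\Psi(x)$ at $\pi=\pi^x$. The identities in (a) follow with $p^x=p(\pi^x)$, which does not depend on $\Psi$.

The budgets, the instance size, and the running time are all $(nQI)^{O(r)}$, with an absolute constant in the exponent. By (3.4), $nQI\le e(P)^{1/k}$. $\square$

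### 3.3. Running Time

The Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001) asserts that for every $\delta>0$, there is an $r$ such that satisfiability of $r$-CNF formulas on $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

A statement about running time requires an infinite family of orders. Let $P_n$ be an order on $n$ products for each $n\ge2$. We call the family *$\alpha$-regular* if $P_n$ can be written down in time $O(n^\alpha)$ and $e(P_{n+1})\le e(P_n)^\alpha$ for all large $n$. These conditions serve only to let a reduction find an order of suitable size.

**THEOREM 3.2.** *Assume SETH. For all $\epsilon\in(0,1)$ and $\alpha\ge1$, there is a $d^*$ with the following property. If an $\alpha$-regular family satisfies $e(P_n)\ge n^{d^*}$ for all large $n$, then PARTIAL LADDER PRICING on this family cannot be solved in time*
$$O\bigl(e(P)^{1-\epsilon}S^\alpha\bigr),$$
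*even when all lists have length at most three.*

**PROOF.** Put $\eta=\epsilon/8$ and $\delta=\epsilon/(5\alpha)$, and let $r\ge2$ be supplied by SETH for this $\delta$. Choose an integer $k\ge\gamma r\alpha/\eta$, take $d$ from Theorem 3.1, and set $d^*=\max\{d/\eta,\,2\alpha+8\}$. Suppose that the stated algorithm exists, and consider an $r$-CNF formula on a large number $N$ of variables.

List the ladders of $P_2,P_3,\dots$, stopping as soon as one order has produced more than $2^{N/2}$ of them. Let that order be $P_{n+1}$, and put $E=e(P_n)$. Since $n\to\infty$ as $N\to\infty$, we have
$$2^{N/(2\alpha)}<E\le2^{N/2}\qquad\text{and}\qquad n^{d^*}\le E.$$
The search takes time $O(n^{\alpha+4}2^{N/2})=O(2^{3N/4})$.

Let $q=\lfloor(1-2\eta)(\log_2E)/k\rfloor$ and $Q=2^q$. Then $Q\ge2$ and $n^dQ^k\le E^{1-\eta}$. Select $k$ disjoint groups of $q$ variables, and identify the assignments of each group with $[Q]$.

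Enumerate the assignments of the other $N-kq$ variables. For each assignment, attach every clause to an $r$-set $J$ that contains all the groups the clause meets. Let $\Psi_J$ be $-1$ when an attached clause is violated, and $0$ otherwise. The assignment extends to a satisfying one if and only if $\max\Psi=0$. By Theorem 3.1(b), this can be tested in time $E^{1-\epsilon+\eta}N^{O(1)}$.

Because $2^{kq}\ge2^{-k}E^{1-2\eta}$, all the tests together take time at most
$$2^NE^{-\epsilon+3\eta}N^{O(1)}\le2^NE^{-\epsilon/2}N^{O(1)}\le2^{(1-\epsilon/(4\alpha))N}N^{O(1)}.$$
The total time is $O(2^{(1-\delta)N})$, contrary to the choice of $r$. $\square$

The orders in Table 1 give regular families, with line lengths rounded where necessary.

**COROLLARY 3.1.** *Assume SETH, and fix $\epsilon\in(0,1)$. Rank pricing without a ladder cannot be solved in time $(n!)^{1-\epsilon}S^{O(1)}$. For fixed $w\ge2$, rank pricing with $w$ product lines cannot be solved in time $(w-\epsilon)^nS^{O(1)}$. Both bounds are attained at $\epsilon=0$ by Theorem 2.1.*

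### 3.4. Linear Programs

We now dispense with SETH by restricting the method. Following Braun et al. (2015), we consider linear programs whose constraints depend on $P$ and $B$, and whose objective carries the consumer data.

A *formulation* consists of a polyhedron $\mathcal Q$ of any dimension, a point $z(p)\in\mathcal Q$ for each feasible $p\in[B]^A$, and an affine function $\ell_\lambda$ for each $\lambda\ge0$ on $\Omega_B$. We require
$$\ell_\lambda(z(p))=R_\lambda(p)\qquad\text{and}\qquad\max_{\mathcal Q}\ell_\lambda=\max_{p\text{ feasible}}R_\lambda(p).$$
Let $\sigma(P,B)$ be the least number of inequalities in a formulation. Equations are not counted.

**THEOREM 3.3.** *We always have $\sigma(P,B)=O(e(P)\,n^2B^2)$. For every $\epsilon\in(0,1)$, there is a $d^*$ such that*
$$\sigma(P,B)\ge e(P)^{1-\epsilon}$$
*for every order $P$ with $e(P)\ge n^{d^*}$ and every $B\ge e(P)^\epsilon$.*

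**PROOF.** For the upper bound, take the closure polytope from Theorem 2.1 for each ladder $\pi$, with $V=[B]$. As in Balas (1998), scale it by a variable $\theta_\pi\ge0$, impose $\sum_\pi\theta_\pi=1$, and add the objectives.

For the lower bound, put $\eta=\epsilon/4$, $r=2$, $k=\lceil2\gamma/\epsilon\rceil$, and $Q=\lfloor e(P)^{(1-2\eta)/k}\rfloor$. Theorem 3.1 applies when $d^*$ is large, and its budgets are at most $e(P)^\epsilon$.

Identify $x\in[Q]^k$ with the set $\{(j,x_j):j\in[k]\}$. For $Y\subseteq[k]\times[Q]$, let
$$\Psi_Y(x)=-(|x\setminus Y|-1)^2=-1+\sum_j\zeta_j-2\sum_{j<j'}\zeta_j\zeta_{j'},$$
where $\zeta_j=\mathbf 1((j,x_j)\notin Y)$. Attach the constant to one pair, and attach each $\zeta_j$ to one pair containing $j$. This shows that $\Psi_Y$ is 2-local.

Take a formulation with $\sigma$ inequalities, and let $\lambda$ and $L$ correspond to $\Psi_Y$. Since $\Psi_Y\le0$, the function $L-\ell_\lambda$ is nonnegative on $\mathcal Q$. By Farkas' lemma, it is a nonnegative combination of the $\sigma$ slacks and the constant $1$. Evaluating at $z(p^x)$ gives
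$$(|x\setminus Y|-1)^2=\sum_{t=0}^{\sigma}s_t(x)\,u_t(Y),\qquad s_t,u_t\ge0.$$
The $\sigma+1$ rectangles $\{s_t>0\}\times\{u_t>0\}$ therefore cover all pairs with $x\subseteq Y$, and they contain no pair with $|x\setminus Y|=1$.

Fix one such rectangle $\mathcal A\times\mathcal B$, and put $\tau=\lceil2^kk\ln Q\rceil$. The sunflower lemma of Erdős and Rado (1960) states that any family of more than $k!(\tau-1)^k$ sets of size $k$ contains $\tau$ sets whose pairwise intersections all equal one common core. Remove such sunflowers from $\mathcal A$ until at most $k!\tau^k$ sets remain.

Let $Y$ be uniformly random, and consider one removed sunflower. Suppose that $Y\in\mathcal B$ and that $Y$ contains a member of the sunflower. Then $Y$ contains the core, so none of the $\tau$ petals (the members with the core removed) has exactly one element outside $Y$. The petals are nonempty and disjoint. Each has exactly one element outside $Y$ with probability at least $2^{-k}$, independently of the others. The supposed event thus has probability at most $(1-2^{-k})^\tau\le Q^{-k}$.

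It follows that the expected number of $x\subseteq Y$ with $(x,Y)\in\mathcal A\times\mathcal B$ is at most $k!\tau^k+1$. The expected number of all $x\subseteq Y$ is $(Q/2)^k$. Hence
$$\sigma+1\ge\frac{(Q/2)^k}{k!\tau^k+1}\ge\frac{e(P)^{1-\epsilon/2}}{C_k(\ln e(P))^k}$$
for a constant $C_k$. Because $e(P)\ge2^{d^*}$, the claim follows for large $d^*$. $\square$

## 4. An Approximation Algorithm

Dynamic programming over lower sets does work if a small loss of revenue is allowed. The argument adapts an idea of Aggarwal et al. (2004): a consumer may be counted several times, provided that the prices involved are far apart.

**THEOREM 4.1.** *For $\epsilon\in(0,1)$, feasible prices that earn at least $(1+\epsilon)^{-2}$ times the optimal revenue can be found in time $I(P)^{O(\epsilon^{-1}\log(2/\epsilon))}$ times a polynomial in the binary input length.*

**PROOF.** Take optimal prices in $[1,B]$, and round them down to the levels $v_t=(1+\epsilon)^t$, $t\ge0$. This preserves feasibility. A consumer either keeps her choice or switches to a product that she could not previously afford. In the second case she pays more than $b/(1+\epsilon)$. Thus rounding loses a factor of at most $1+\epsilon$.

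A feasible vector on these levels corresponds to a nested sequence of lower sets $D_t=\{i:p_i\le v_t\}$, beginning with $D_{-1}=\emptyset$ and ending with $A$. Put $\ell=\lceil\log_{1+\epsilon}\epsilon^{-2}\rceil$. For a consumer whose highest affordable level is $\beta$, define
$$\widetilde R=\sum_{t=0}^{\beta}v_t\,\mathbf 1\bigl(\text{her first listed product in }D_{\min(\beta,t+\ell)}\text{ lies in }D_t\setminus D_{t-1}\bigr).$$

If she buys nothing, every term vanishes. If she buys at level $s$, the term $t=s$ equals her payment, and every other nonzero term has $t<s-\ell$. Those other terms sum to at most $v_s(1+\epsilon)^{-\ell}/\epsilon\le\epsilon v_s$. Hence $R\le\widetilde R\le(1+\epsilon)R$.

The term with index $t$ depends only on $D_{t-1},\dots,D_{t+\ell}$. A dynamic program whose states are $\ell+2$ consecutive lower sets therefore maximizes the sum of $\widetilde R$ over consumers. $\square$

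By Lemma 3.2, for any fixed $\epsilon,\eta>0$ this running time is $e(P)^\eta$ times a polynomial. The barrier in Theorem 3.2 therefore disappears at any fixed accuracy.

A class of orders is *hereditary* if it is closed under deleting and renaming products. The *defect* of an order is the number of products outside a longest chain.

**THEOREM 4.2.** *Consider PARTIAL LADDER PRICING on a hereditary class.*

*(a) If the defect is bounded, the problem can be solved in polynomial time.*

*(b) If the defect is unbounded, the problem is strongly NP-hard, even with lists of length at most three.*

*(c) If the width is bounded, there is a polynomial-time approximation scheme. If the width is unbounded, there is none unless $\mathrm P=\mathrm{NP}$.*

**PROOF.** An order of defect $k$ has at most $n^k$ ladders, so (a) follows from Theorem 2.1. Part (b) is proved in Appendix B.

An order of width $w$ has $I(P)\le(n+1)^w$, so Theorem 4.1 gives the scheme in (c). If the width is unbounded, the class contains all antichains. On an antichain, the construction in Appendix B of RVG turns a graph with edge set $\mathcal E$ into an instance whose optimum is $4|\mathcal E|$ plus the size of a maximum cut. A maximum cut has at least $|\mathcal E|/2$ edges. An approximation scheme would thus approximate its size to any fixed accuracy, which is NP-hard (Håstad 2001). $\square$

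## 5. Conclusion

The worst-case cost of exact rank pricing is governed by the number of ladders that the firm's rules leave open. One minimum cut per ladder suffices. The exponent of $e(P)$ cannot be improved by a linear programming formulation or, under SETH, by any algorithm.

These bounds concern methods whose dependence on the data is polynomial. The hard instances use a number of consumers and of distinct budgets that is a small power of $e(P)$. They do not exclude faster methods when budgets take few values, as in the General Motors data of RVG.

List length leaves one case open. With lists of length one, revenue is separable, and a single closure problem handles every order. With lists of length three, our bounds apply. We do not know whether they hold for every order when lists have length two.

## Appendix A. Proofs of Lemmas 3.2 and 3.3

**PROOF OF LEMMA 3.2.** Choose an integer $s\ge2$ with $2^s\le(s!)^\eta$. Remove disjoint antichains of size $s$ for as long as possible. Suppose that $t$ are removed, and let $U$ be their union. Every antichain of $P$ consists of a subset of $U$ and fewer than $s$ other products, so
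$$I(P)\le2^{st}(n+1)^s\le(s!)^{\eta t}n^{2s}.$$

It remains to show that $e(P)\ge(s!)^t$. No chain in $U$ has more than $t$ members. Group the members of $U$ by the length of the longest chain in $U$ that ends at them. This gives $t$ antichains, some possibly empty, whose sizes $n_1,\dots,n_t$ sum to $st$. Listing the groups in order, with each arranged arbitrarily, gives a ladder of $U$. By log-convexity of the factorial,
$$e(P)\ge e(U)\ge\prod_{j=1}^tn_j!\ge(s!)^t.\qquad\square$$

**PROOF OF LEMMA 3.3.** Every ladder of $U$ has a shortest initial segment $D$ with $e(D)\ge Q$. Deleting the last product of this segment leaves a set with fewer than $Q$ ladders, so $e(D)<nQ$. A ladder with initial segment $D$ is determined by a ladder of $D$ and a ladder of $U\setminus D$. Therefore
$$e(U)\le\sum_De(D)\,e(U\setminus D)\le nQ\sum_De(U\setminus D),$$
where $D$ ranges over the lower sets of $U$ with $Q\le e(D)<nQ$. There are at most $I(P)$ such sets, because antichains of $U$ are antichains of $P$. The set with the largest $e(U\setminus D)$ has the required property.

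To find it, list the lower sets of $U$. Compute $e(D)$ by summing over the choice of a last product, and compute $e(U\setminus D)$ by summing over the choice of a first product. Each recursion has at most $I(P)$ states. $\square$

## Appendix B. Proof of Theorem 4.2(b)

We first show that, for every $t$, the class contains an efficiently constructible order on $t$ pairs with two properties. The members of each pair are incomparable, and no member of a later pair lies below a member of an earlier pair.

Deleting a maximal family of disjoint incomparable pairs leaves a chain. Unbounded defect therefore gives arbitrarily long sequences of such pairs $(a_s,b_s)$. Color each $s<s'$ by the relations between $(a_s,b_s)$ and $(a_{s'},b_{s'})$. There are finitely many colors. By Ramsey's theorem and heredity, there is one color for which the class contains the monochromatic sequence of every length. This fixed color describes these orders explicitly.

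If the $a_s$ form an antichain, or the $b_s$ do, we pair up the members of that antichain. Otherwise both sequences are chains, and there are two cases.

*Case 1: The chains run in the same direction.* Reversing the indices if necessary, assume that both increase. For $s<s'$, the relation $b_{s'}\prec a_s$ would imply $b_s\prec a_s$, and $a_{s'}\prec b_s$ would imply $a_s\prec b_s$. The pairs are therefore as required.

*Case 2: The chains run in opposite directions.* Say that the $a_s$ increase and the $b_s$ decrease, and let $s<s'$. Either of $a_s\prec b_{s'}$ and $a_{s'}\prec b_s$ would imply $a_s\prec b_s$. Either of $b_{s'}\prec a_s$ and $b_s\prec a_{s'}$ would imply $b_{s'}\prec a_{s'}$. The two chains are thus unrelated, and we reverse the numbering of the $b_s$.

In the order so obtained, listing the pairs consecutively, each in either orientation, gives a ladder.

Now take a 3-CNF formula with $N$ variables and $m$ clauses. Repeat a clause if necessary so that $m$ is odd, and use $t=(m+1)/2+N$ pairs. The first $(m+1)/2$ pairs supply the products $0,\dots,m$ of Lemma 3.1. The other $N$ pairs form $F$, with one pair for each variable.

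Given a ladder of $F$, declare a variable true when the first-named member of its pair occupies an odd position. Every ladder defines an assignment, and every assignment arises from some ladder.

For clause $c$, let $h_c$ record the positions of its at most three relevant products as digits in base $n$. We may take $H=n^3$. Let $\psi_c$ be $-1$ when the parities of these digits violate the clause, and $0$ otherwise. The formula is satisfiable exactly when $\max_\pi\sum_c\psi_c(h_c(\pi))=0$. Lemma 3.1 reduces this question to an instance with polynomially many consumers and polynomially bounded budgets. $\square$

## References

Aggarwal, G., T. Feder, R. Motwani, A. Zhu. 2004. Algorithms for multi-product pricing. *Proc. ICALP*, 72–83.

Balas, E. 1998. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Appl. Math.* **89** 3–44.

Braun, G., S. Pokutta, D. Zink. 2015. Inapproximability of combinatorial problems via small LPs and SDPs. *Proc. STOC*.

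Briest, P., P. Krysta. 2007. Buying cheap is expensive: Hardness of non-parametric multi-product pricing. *Proc. SODA*.

Calvete, H. I., C. Domínguez, C. Galé, M. Labbé, A. Marín. 2019. The rank pricing problem: Models and branch-and-cut algorithms. *Comput. Oper. Res.* **105** 12–31.

Chawla, S., R. Rezvan, Y. Teng, C. Tzamos. 2022. Pricing ordered items. *Proc. STOC*. arXiv:2106.04704.

Domínguez, C., M. Labbé, A. Marín. 2021. The rank pricing problem with ties. *Eur. J. Oper. Res.* **294** 492–506.

Erdős, P., R. Rado. 1960. Intersection theorems for systems of sets. *J. London Math. Soc.* **35** 85–90.

Fiorini, S., S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. 2015. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* **62**(2).

Gajarský, J., P. Hliněný, H. R. Tiwary. 2018. Parameterized extension complexity of independent set and related problems. *Discrete Appl. Math.* **248**. arXiv:1511.08841.

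Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Håstad, J. 2001. Some optimal inapproximability results. *J. ACM* **48** 798–859.

Impagliazzo, R., R. Paturi. 2001. On the complexity of $k$-SAT. *J. Comput. System Sci.* **62** 367–375.

Kaibel, V., S. Weltge. 2015. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.* **53** 397–401.

Kim, E. J., D. Gonçalves. 2013. On exact algorithms for the permutation CSP. *Theoret. Comput. Sci.* **511** 109–116.

Pătraşcu, M., R. Williams. 2010. On the possibility of faster SAT algorithms. *Proc. SODA*.

Picard, J.-C. 1976. Maximal closure of a graph and applications to combinatorial problems. *Management Sci.* **22** 1268–1272.

Razborov, A. A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Dokl. Akad. Nauk SSSR* **281** 798–801.

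Rhys, J. M. W. 1970. A selection problem of shared fixed costs and network flows. *Management Sci.* **17** 200–207.

Rusmevichientong, P., B. Van Roy, P. W. Glynn. 2006. A nonparametric approach to multiproduct pricing. *Oper. Res.* **54**(1) 82–98.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43** 441–466.
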